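# Hereditary Multivariate Regression: One Estimator Calibrated for Every Subset of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce hereditary multivariate regression (HMR), which fits $m$ regression tasks with unknown noise levels so that the accuracy on each subset of tasks is governed by the structure of that subset. Unlike existing methods, it assumes nothing about the coefficient matrix as a whole. Statistically, we prove that one estimator attains, simultaneously on all subsets $T$, the minimax rate given by the rank or the joint support of $T$, plus a term $|T|\log(em/|T|)$. We also prove that this term is necessary. Computationally, we give two tuning-free polynomial-time versions. The low rank version is rate optimal on every subset when $m\log m$ is at most the rank of the design. The sparse version gives every subset its own group Lasso rate up to a factor $\log(em/|T|)$, and a low-degree bound indicates that efficient methods must pay this factor on small subsets. Guarantees for any proportion of outlier tasks, for unknown overlapping clusters without separation, and for all weighted losses follow directly.

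## 1. Introduction

Consider $m$ regression tasks with a common design matrix $\mathbf X\in\mathbb R^{n\times d}$ of rank $q$. Their responses are the columns of

$$\mathbf Y=\mathbf X\mathbf B^0+\mathbf W\,\mathrm{diag}(\sigma_1,\dots,\sigma_m),\tag{1}$$

where $\mathbf W$ has independent $N(0,1)$ entries, and both $\mathbf B^0\in\mathbb R^{d\times m}$ and the noise levels $\sigma_k>0$ are unknown.

Fitting the tasks together helps when they have structure in common. One line of work takes $\mathbf B^0$ to have small rank $r$ (Rohde and Tsybakov, 2011; Bunea et al., 2011). Another takes it to have a small number $s$ of nonzero rows (Lounici et al., 2011).

Liu, Wang and Zhao (2015) observed that joint fitting lets some tasks burden others, since a common regularization level biases the quiet tasks on account of the noisy ones. They proposed calibrated multivariate regression (CMR) to remove this burden. Under conditions on the design and the sample size, they bound $\|\mathbf X(\widehat{\mathbf B}-\mathbf B^0)\|_{\rm F}^2$ by a constant times

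$$\text{Low Rank: }\ \sigma_{\max}^2\,r(d+m),\qquad\text{Joint Sparsity: }\ \sigma_{\max}^2\,s(m+\log d).\tag{2}$$

Two gaps separate (2) from the aim of calibration. (i) It bounds the total error through the largest noise level, so it does not show that the quiet tasks are spared. (ii) A task can burden the others through its signal as well as its noise, and $r$ and $s$ describe the whole matrix. For example, under an orthogonal design the group Lasso shrinks each row of the least squares estimate by a factor determined by the norm of that row. One task with large coefficients on every feature turns off the shrinkage for all tasks, even if the other $m-1$ use a single feature.

We ask for calibration in a stronger sense: *no subset of tasks should do much worse than it could have done alone*. Write $\boldsymbol\mu_k=\mathbf X\mathbf B^0_{*k}$, and define the calibrated loss of a subset $T$ by

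$$L(T)=\sum_{k\in T}\|\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_k\|_2^2/\sigma_k^2 .$$

The matrix $\mathbf B^0$ is arbitrary and the estimator is not told $T$. We obtain the following rates for $L(T)$, where $t=|T|$.

| Structure of $T$ | Minimax, $T$ known | All $T$ at once | All $T$ at once, polynomial time |
|---|---|---|---|
| rank $r$ | $r(q+t)$ | $r(q+t)+t\log\frac{em}t$ | $r(q+m\log m)$ |
| $s$ shared features | $s(t+\log\frac{ed}s)$ | $s(t+\log\frac{ed}s)+t\log\frac{em}t$ | $s(t\log\frac{em}t+\log d)$ |

The middle rates have matching lower bounds, so they give the cost of not knowing which tasks are related. The last column is our main technical contribution. It provides exponentially many overlapping guarantees without a search over subsets and without identifying any cluster.

The question of which tasks should share information has a long history (Jacob et al., 2008; Kang et al., 2011; Li et al., 2023), and adaptation can be impossible in classification (Hanneke and Kpotufe, 2022). The closest guarantees for regression assume a global model, typically one dominant set of related tasks with a limited number of outlier tasks or entries (Jalali et al., 2010; Chen et al., 2011; Gong et al., 2012; Duan and Wang, 2023; Tian et al., 2023; Kim, 2026). We know of no earlier estimator with low rank or joint sparsity guarantees on every subset.

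We define HMR in §2 and determine the optimal rates in §3. The polynomial-time algorithms are in §4, and §5 discusses consequences and open questions. Proofs are in the appendices.

**Notation:** We write $[m]=\{1,\dots,m\}$. For a matrix $\mathbf M$, its $k$th column is $\mathbf M_{*k}$, its submatrix with columns in $T$ is $\mathbf M_T$, its $i$th largest singular value is $\psi_i(\mathbf M)$, and $\|\mathbf M\|_2=\psi_1(\mathbf M)$. We normalize the design so that $\mathbf A=\mathbf X/\sqrt n$ has unit columns $\mathbf x_1,\dots,\mathbf x_d$. The projection onto a subspace $V$ is $\mathbf P_V$, and $V_S=\mathrm{span}\{\mathbf x_j:j\in S\}$. The approximation error of $V$ for task $k$ is

$$\mathcal B_k(V)=\|(\mathbf I-\mathbf P_V)\boldsymbol\mu_k\|_2^2/\sigma_k^2 .$$

Throughout, $d\ge3$, $\delta\in(0,1/3)$, and $c,C$ are positive universal constants.

## 2. Method

HMR first puts the tasks on a common scale. Only a rough estimate is needed.

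**Definition 1** *A pilot scale is a positive function $\widehat\sigma_k$ of $(\mathbf X,\mathbf Y_{*k})$. Task $k$ is well scaled if $\sigma_k\le\widehat\sigma_k\le4\sigma_k$.*

Pilot scales can be obtained from least squares residuals, or from the square-root Lasso (Belloni et al., 2011) when $d>n$. For nonempty $S\subseteq[d]$, define the restricted eigenvalue

$$\kappa(S)=\inf\Big\{\frac{\|\mathbf A\boldsymbol\Delta\|_2}{\|\boldsymbol\Delta_S\|_2}:\ \boldsymbol\Delta\ne\mathbf 0,\ \|\boldsymbol\Delta_{S^c}\|_1\le50\sqrt{|S|\log d}\,\|\boldsymbol\Delta_S\|_2\Big\}.\tag{3}$$

Always $\kappa(S)\le1$. For Gaussian designs whose correlation matrix has smallest eigenvalue bounded below, $\kappa(S)$ is bounded below with high probability for all $|S|\lesssim n/\log^2d$ (Raskutti et al., 2010).

**Lemma 2** *Each of the following holds with probability at least $1-\delta$.*

*(a) Let $\mathbf Q$ have $\nu\ge4\log(2m/\delta)$ orthonormal columns with $\mathbf Q^T\mathbf X=\mathbf 0$, and let $\widehat\sigma_k=2\|\mathbf Q^T\mathbf Y_{*k}\|_2/\sqrt\nu$. Then every task is well scaled.*

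*(b) Let $\widetilde{\mathbf b}$ minimize $\|\mathbf Y_{*k}-\mathbf A\mathbf b\|_2+\lambda\|\mathbf b\|_1$ with $\lambda=3\sqrt{2\log(4dm/\delta)/n}$. Let $\widehat\sigma_k=2\|\mathbf Y_{*k}-\mathbf A\widetilde{\mathbf b}\|_2/\sqrt n$, or $1$ if this vanishes. Then every task supported on a nonempty $S$ with $n\ge C|S|\log(dm/\delta)/\kappa(S)^2$ is well scaled.*

Lemma 2 is proved in Appendix A. From now on $\mathbf y_k=\mathbf Y_{*k}/\widehat\sigma_k$.

The second step combines the models that different subsets would choose. A *proposal* $a$ consists of a subset $T_a\subseteq[m]$ and a subspace $V_{a,k}$ for each $k\in T_a$. Fix finitely many proposals covering all tasks, with priors $\pi_a>0$ satisfying $\sum_a\pi_a\le1$. Start from weights $v_a=\pi_a$, and for $k=1,\dots,m$ do the following.

1. Among the proposals with $k\in T_a$, normalize the $v_a$ to probabilities $w_a$. Compute
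$$c_{a,k}=\|(\mathbf I-\mathbf P_{V_{a,k}})\mathbf y_k\|_2^2+3\dim V_{a,k},\qquad \bar c_k=-8\log\sum_aw_ae^{-c_{a,k}/8}.$$
2. Put $\rho_a=w_ae^{(\bar c_k-c_{a,k})/8}$ and output $\widehat{\boldsymbol\mu}_k=\sum_a\rho_a\mathbf P_{V_{a,k}}\mathbf Y_{*k}$.
3. Multiply $v_a$ by $e^{(\bar c_k-c_{a,k})/8}$ if $k\in T_a$. Leave the other weights unchanged.

The update is the specialists rule of Freund et al. (1997), which Koolen et al. (2012) applied to subsets of tasks in online prediction. Step 2 is a mixture of projections as in Leung and Barron (2006). The two combine because the weights used for task $k$ are independent of its noise. They are therefore a valid prior, however unrelated the earlier tasks were.

## 3. Statistical Properties

### 3.1 Main Result

We begin with a bound for general proposals. It makes no assumption on $\mathbf X$ or $\mathbf B^0$.

**Theorem 3** *With probability at least $1-\delta$, every proposal $a$ whose tasks are well scaled satisfies*

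$$L(T_a)\le C\Big\{\sum_{k\in T_a}\big(\mathcal B_k(V_{a,k})+\dim V_{a,k}+1\big)+\log\frac1{\pi_a\delta}\Big\}.$$

Theorem 3 is proved in Appendix B.

**Remark 4** *If the $\sigma_k$ are known, take $\widehat\sigma_k=\sigma_k$ and replace the constants $3$ and $8$ by $2$ and $4$. Then no subset loses even a constant factor:*

$$\mathbb EL(T_a)\le\sum_{k\in T_a}\big(\mathcal B_k(V_{a,k})+\dim V_{a,k}\big)+4\log(1/\pi_a).$$

### 3.2 Hereditary Low Rank Regression

The low rank estimators use independent copies of the data. These are available without knowledge of the noise levels under the following condition.

**Assumption 1** *$n\ge3q+4\log(2m/\delta)$.*

Let $[\mathbf Q_0,\mathbf Q_1,\mathbf Q_2,\mathbf Q_3]$ be an orthogonal matrix whose first three blocks have $q$ columns each, with $\mathbf Q_0$ spanning the column space of $\mathbf X$. Compute $\widehat\sigma_k$ from $\mathbf Q_3$ as in Lemma 2(a). Form

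$$(\mathbf Q_0+\sqrt2\,\mathbf Q_1)^T\mathbf Y\qquad\text{and}\qquad\big(\mathbf Q_0-\mathbf Q_1/\sqrt2\pm\sqrt{3/2}\,\mathbf Q_2\big)^T\mathbf Y,$$

and divide the $k$th column of each by $\sqrt3\,\widehat\sigma_k$. Conditionally on the pilot scales, this gives three independent $q\times m$ matrices

$$\mathbf Y^{(i)}=\mathbf M+\mathbf N^{(i)},\quad i=0,1,2,\qquad \mathbf M_{*k}=\mathbf Q_0^T\boldsymbol\mu_k/(\sqrt3\,\widehat\sigma_k).\tag{4}$$

The noise entries are independent and Gaussian, with standard deviation $\sigma_k/\widehat\sigma_k$ in column $k$. An estimate $\widehat{\mathbf M}$ gives $\widehat{\boldsymbol\mu}_k=\sqrt3\,\widehat\sigma_k\mathbf Q_0\widehat{\mathbf M}_{*k}$. If the $\sigma_k$ are known, $\mathbf Q_1^T\mathbf Y$ and $\mathbf Q_2^T\mathbf Y$ can be simulated and Assumption 1 is unnecessary.

For each nonempty $T$ and each $r\in[q]$, propose the leading $r$-dimensional left singular subspace of $\mathbf Y^{(0)}_T$ for all tasks in $T$, with prior $2^{-|T|-r}\binom m{|T|}^{-1}$. Apply HMR to $\mathbf Y^{(1)}$ with pilot scales equal to one.

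**Corollary 5** *Under Assumption 1, with probability at least $1-3\delta$, every $T$ of size $t\ge1$ and every subspace $V$ of dimension $r\in[q]$ satisfy*

$$L(T)\le C\Big\{\sum_{k\in T}\mathcal B_k(V)+r(q+t)+t\log\frac{em}t+\log\frac1\delta\Big\}.$$

### 3.3 Hereditary Sparse Regression

For nonempty $T\subseteq[m]$ and $S\subseteq[d]$, propose $V_S$ for all tasks in $T$, with prior $2^{-|T|-|S|}\binom m{|T|}^{-1}\binom d{|S|}^{-1}$.

**Corollary 6** *For any design, with probability at least $1-\delta$, every set $T$ of $t\ge1$ well scaled tasks and every $S$ of size $s\ge1$ satisfy*

$$L(T)\le C\Big\{\sum_{k\in T}\mathcal B_k(V_S)+s\Big(t+\log\frac{ed}s\Big)+t\log\frac{em}t+\log\frac1\delta\Big\}.$$

Both corollaries are proved in Appendix C.

### 3.4 Lower Bound

The term $t\log(em/t)$ is necessary even if the noise levels, the size of the subset, and its rank or sparsity are known.

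**Theorem 7** *Let all $\sigma_k=1$ and fix $t\in[m]$. Let $\mathcal R=\inf\sup\mathbb EL(T)$, where the infimum is over all estimators and the supremum is over pairs $(\mathbf B^0,T)$ with $|T|\le t$ that obey the stated constraint.*

*(a) Under the constraint $\mathrm{rank}(\mathbf B^0_T)\le r$, where $1\le r\le\min(q,t)$,*
$$\mathcal R\ge c\,\big\{r(q+t)+t\min\big(\log(em/t),\,q\big)\big\}.$$

*(b) Suppose $\frac12\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2\le2\|\mathbf v\|_2^2$ for all $2s$-sparse $\mathbf v$, where $s\in[d]$. Under the constraint that $\mathbf B^0_T$ has at most $s$ nonzero rows,*
$$\mathcal R\ge c\,\big\{s(t+\log(ed/s))+t\min\big(\log(em/t),\,s\log(ed/s)\big)\big\}.$$

Theorem 7 is proved in Appendix D. The second argument of each minimum is the rate for one task fitted alone. The rates in Corollaries 5 and 6 are thus optimal unless $\log(em/t)$ exceeds that rate, in which case separate fitting is optimal.

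## 4. Computational Algorithms

The estimators of §3 have exponentially many proposals. We now replace them by polynomial-time algorithms. As usual, we treat a singular value decomposition or the solution of a strongly convex program as a polynomial-time operation, and we ignore rounding.

### 4.1 Low Rank Algorithm

We work with (4). Let $J=\lceil\log_2\min(q,m)\rceil$ and $D_j=2^{J-j}$. Start with the active set $\mathcal A_0=[m]$ and the projection $\mathbf P_0$ onto the column space of $\mathbf Y^{(0)}$. For $j=0,\dots,J-1$ do the following.

1. For $k\in\mathcal A_j$, put $\mathbf z_k=\mathbf P_j\mathbf Y^{(2)}_{*k}$ and $\gamma_k=1$. Define the leverages
$$h_k=\gamma_k\,\mathbf z_k^T\Big(64m\,\mathbf I+\sum_{l\in\mathcal A_j}\gamma_l\,\mathbf z_l\mathbf z_l^T\Big)^{-1}\mathbf z_k .$$
While some $k$ has $h_k>D_j/(4m)$, halve that $\gamma_k$ and recompute the leverages.
2. Put $\mathcal A_{j+1}=\{k\in\mathcal A_j:\gamma_k=1\}$.
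3. Let $\mathbf P_{j+1}$ project onto the span of the $D_{j+1}$ leading left singular vectors of $\mathbf P_j\mathbf Y^{(1)}_{\mathcal A_{j+1}}$, omitting those with singular value zero.

Finally, put $j(k)=\max\{j:k\in\mathcal A_j\}$ and output $\widehat{\mathbf M}_{*k}=\mathbf P_{j(k)}\mathbf Y^{(2)}_{*k}$.

Step 1 is a ridge version of the leverage-capping procedure of Cohen et al. (2015). Its role here is to give each task an equal share of the available dimensions. A task that needs more leaves and pays variance $D_j$. The signal of a rank $r$ subset has total leverage at most $r$, so roughly $rm/D_j$ of its members can leave at level $j$, whatever the other tasks are.

**Theorem 8** *Under Assumption 1, with probability at least $1-2\delta$, every $T\subseteq[m]$ and every subspace $V$ of dimension $r\ge1$ satisfy*

$$L(T)\le C\Big\{\sum_{k\in T}\mathcal B_k(V)+rq+r\Big(m+\log\frac1\delta\Big)\log(2m)\Big\}.$$

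*At each level, $\gamma_k$ is halved at most $\log_2(1+\|\mathbf Y^{(2)}_{*k}\|_2^2)$ times.*

Theorem 8 is proved in Appendix E. It needs no incoherence, eigengap, or bound on the signal. For fixed $\delta$ and $m\log m\lesssim q$, every subset attains the minimax rate for its own rank. For any $m$, a subset containing a constant fraction of the tasks attains it up to a factor $\log m$.

### 4.2 Sparse Algorithm

Here we keep one weight per feature and make one pass through the tasks. Let $g(z)=e^{z^2/16}$ and $\eta=(\log d)/m$. Start from $v_j=1/d$ for $j\in[d]$, and for $k=1,\dots,m$ do the following.

1. Normalize the $v_j$ to probabilities $w_j$. For $\alpha\ge1$, define $\lambda_j(\alpha)>0$ by $g(\lambda_j(\alpha))=e+1/(\alpha w_j)$. Let $\mathbf u(\alpha)$ solve
$$\min_{\mathbf u\in\mathbb R^n}\ \frac12\|\mathbf y_k-\mathbf u\|_2^2+\alpha\sum_jw_j\,g(\mathbf x_j^T\mathbf u)\quad\text{subject to}\quad|\mathbf x_j^T\mathbf u|\le\lambda_j(\alpha)\ \text{ for all }j,\tag{5}$$
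and put $N(\alpha)=\sum_jw_j\,g(\mathbf x_j^T\mathbf u(\alpha))$.
2. Take $\alpha=1$ if $N(1)\le32$. Otherwise find $\alpha\in[1,d]$ with $31\le N(\alpha)\le32$ by bisection.
3. Output $\widehat{\boldsymbol\mu}_k=\widehat\sigma_k(\mathbf y_k-\mathbf u(\alpha))$. Put $z_{jk}=\mathbf x_j^T\mathbf u(\alpha)$ and multiply each $v_j$ by $1+\eta\,g(z_{jk})$.

Without its exponential term, (5) is the dual of a weighted Lasso with residual $\mathbf u$. A feature that is correlated with the residual gains weight, which lowers its threshold for later tasks. Step 2 limits how much weight one task can create, and it also adapts to the sparsity of that task. The update resembles the Prod rule of Cesa-Bianchi et al. (2007).

The guarantee allows each task its own support. A *pattern* is a nonempty $T\subseteq[m]$ together with a nonempty $S_k\subseteq[d]$ for each $k\in T$. With $t_j=|\{k\in T:j\in S_k\}|$, its complexity is

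$$\mathcal C=\sum_{j:\,t_j>0}\Big(t_j\log\frac{em}{t_j}+\log d\Big).$$

**Theorem 9** *With probability at least $1-\delta$, every pattern whose tasks are well scaled satisfies*

$$L(T)\le C\Big\{\sum_{k\in T}\mathcal B_k(V_{S_k})+\frac{\mathcal C}{\kappa^2}+\log\frac1\delta\Big\},\qquad\kappa=\min_{k\in T}\kappa(S_k).$$

*In particular, $t$ well scaled tasks supported on a common set $S$ of size $s$ satisfy*

$$L(T)\le \frac{Cs}{\kappa(S)^2}\Big(t\log\frac{em}t+\log d\Big)+C\log\frac1\delta.\tag{6}$$

*Task $k$ requires $O(\log(d+\|\mathbf y_k\|_2))$ solutions of (5).*

Theorem 9 is proved in Appendix F. When $t\ge cm$, $s\le d^{1-c}$ and $\kappa(S)\ge c$, (6) is the minimax rate for known $T$. The tasks outside $T$ may be dense and badly scaled. With Lemma 2(b), the required sample size depends on $m$ only through $\log m$, whereas the analysis of CMR requires $n\gtrsim s(m+\log d)$.

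### 4.3 Limits of Efficient Methods

For small subsets, Theorems 8 and 9 can be weaker than Corollaries 5 and 6. The next result is evidence that a gap is unavoidable.

Take $\mathbf A=\mathbf I_d$ and $\sigma_k=1$. Under $\mathbb P_0$, let $\mathbf B^0=\mathbf 0$. Under $\mathbb P_b$, let $\mathbf X\mathbf B^0=b\,\mathbf 1_S\mathbf 1_T^T$, where $S$ and $T$ are independent uniform sets of sizes $s$ and $t$. This signal is jointly sparse and has rank one.

**Proposition 10** *Fix $\epsilon\in(0,1/2)$ and let $\ell=\log\min(d,m)\to\infty$. Suppose $s\le d^{1/2-\epsilon}$, $t\le m^{1/2-\epsilon}$, $s/\log m\to\infty$ and $b\ge1$.*

*(a) Every polynomial $f$ of degree at most $\epsilon^2\ell^2/b^2$ satisfies $|\mathbb E_bf-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.*

*(b) An estimator with $\mathbb E_{b/\sqrt2}L(T)=o(stb^2)$ yields, with polynomial overhead, a test of $\mathbb P_0$ against $\mathbb P_b$ whose errors tend to zero.*

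Proposition 10 is proved in Appendix G. Suppose $\log d\asymp\log m$. An efficient estimator with risk $o(st\log m)$ for all $b$ would, for a suitable $b^2=o(\ell)$, solve a problem on which polynomials of superlogarithmic degree fail. The low-degree heuristic (Kunisky et al., 2019) predicts that this is impossible, although it is not a proof of hardness. Under the heuristic, (6) is optimal among efficient methods in this range, and the rate of Corollary 5 cannot be attained efficiently once $m\ge q^{1+c}$.

## 5. Discussion and Conclusion

A bound for every subset gives a bound for every nonnegative weighting of the tasks, by integration over the level sets of the weights. For instance, suppose $\mathbf B^0$ has $s$ nonzero rows, all tasks are well scaled, and $\sigma_{(1)}\ge\dots\ge\sigma_{(m)}$. Apply Corollary 6 to the $t$ noisiest tasks for each $t$, use $t\log(em/t)\le\sum_{k\le t}\log(em/k)$, and sum by parts. This gives

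$$\|\mathbf X(\widehat{\mathbf B}-\mathbf B^0)\|_{\rm F}^2\le C\sum_{k=1}^m\sigma_{(k)}^2\Big(s+\log\frac{em}k\Big)+C\sigma_{\max}^2\Big(s\log\frac{ed}s+\log\frac1\delta\Big).$$

For fixed $\delta$ this is never of larger order than (2), and it can be far smaller when only a few tasks are noisy.

Several models that are usually treated separately are also special cases. Outlier tasks, in any proportion, are handled by taking $T$ to be the inliers. Clustered tasks are handled by taking $T$ to be each cluster in turn, and the clusters may overlap or be arbitrarily close. For $s$ shared features and $s'$ further nonzero entries, as in Jalali et al. (2010), Theorem 9 gives the rate $s(m+\log d)+s'\log(dm)$. The proofs of Theorems 3 and 9 treat one task at a time, so they apply unchanged when each task has its own design.

Theorem 8 is related to robust subspace recovery. Hardt and Moitra (2013) efficiently find an $r$-dimensional subspace of $\mathbb R^q$ containing more than a fraction $r/q$ of a noiseless point set that is otherwise in general position. Theorem 8 improves on separate least squares above the same fraction, up to a logarithm, provided $|T|\gg r$. It does so with noise, with arbitrary remaining points, and for all subspaces at once.

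The best efficient low rank rate for $m\gg q$ remains open. For rank one, our results place it roughly between $\sqrt{qm}$, conjecturally, and $m\log m$. Our bounds concern prediction error under independent Gaussian noise. We have not optimized the constants or tested the algorithms on data.

## Appendix A. Proof of Lemma 2

The following standard facts are used throughout the appendices. An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. A 1-Lipschitz function of it exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. Also $\mathbb P(\chi^2_D>2D+3x)\le e^{-x}$. Shrinking the columns of a matrix does not increase any singular value.

**Proof** Chernoff's bound gives $\mathbb P(\chi_\nu^2/\nu\notin[1/4,4])\le2e^{-\nu/4}$, which proves (a).

For (b) we may assume $n\ge C\log(dm/\delta)$. With probability at least $1-\delta$, every $k$ satisfies $\|\mathbf W_{*k}\|_2/\sqrt n\in[2/3,3/2]$ and $\|\mathbf A^T\mathbf W_{*k}\|_\infty\le\lambda\|\mathbf W_{*k}\|_2/2$. Put $\boldsymbol\varepsilon=\sigma_k\mathbf W_{*k}$ and $\boldsymbol\Delta=\widetilde{\mathbf b}-\sqrt n\,\mathbf B^0_{*k}$.

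Convexity gives $\|\boldsymbol\varepsilon-\mathbf A\boldsymbol\Delta\|_2\ge\|\boldsymbol\varepsilon\|_2-\lambda\|\boldsymbol\Delta\|_1/2$. Comparing objective values then gives $\|\boldsymbol\Delta_{S^c}\|_1\le3\|\boldsymbol\Delta_S\|_1$. Hence

$$\lambda\|\boldsymbol\Delta\|_1\le4\lambda\sqrt{|S|}\,\|\mathbf A\boldsymbol\Delta\|_2/\kappa(S)\le\|\mathbf A\boldsymbol\Delta\|_2/7 .$$

The optimality condition $\|\mathbf A^T(\boldsymbol\varepsilon-\mathbf A\boldsymbol\Delta)\|_\infty\le\lambda\|\boldsymbol\varepsilon-\mathbf A\boldsymbol\Delta\|_2$ yields

$$\|\mathbf A\boldsymbol\Delta\|_2^2\le\lambda\|\boldsymbol\Delta\|_1\big(\tfrac32\|\boldsymbol\varepsilon\|_2+\|\mathbf A\boldsymbol\Delta\|_2\big).$$

Thus $\|\mathbf A\boldsymbol\Delta\|_2\le\|\boldsymbol\varepsilon\|_2/4$, and $\widehat\sigma_k/\sigma_k\in[1,15/4]$. ∎

## Appendix B. Proof of Theorem 3

**Proof** Step 3 preserves $\sum_av_a$, so every final weight is at most one. Therefore

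$$\sum_{k\in T_a}(\bar c_k-c_{a,k})\le8\log(1/\pi_a).\tag{7}$$

For $k\in T_a$, let $\bar V_{a,k}=V_{a,k}+\mathrm{span}(\boldsymbol\mu_k)$ and define

$$f_{a,k}=\tfrac14\|\mathbf P_{\bar V_{a,k}}\mathbf W_{*k}\|_2^2-\tfrac38\dim V_{a,k},\qquad\zeta_k=\log\sum_aw_ae^{f_{a,k}},$$

where $w$ is the weight vector used for task $k$. This vector depends only on earlier tasks, and $\mathbb Ee^{\chi_D^2/4}=2^{D/2}$. Hence the conditional expectation of $e^{\zeta_k}$ given the earlier tasks is at most $\sqrt2$.

Let $\xi_{a,k}$ be the coordinate of $\mathbf W_{*k}$ in the direction of $(\mathbf I-\mathbf P_{V_{a,k}})\boldsymbol\mu_k$, or zero if that vector vanishes. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $a$ satisfies

$$\max\Big\{\sum_{k\in T_a}\zeta_k,\ \frac14\sum_{k\in T_a}\xi_{a,k}^2\Big\}\le|T_a|+\log\frac2{\pi_a\delta}.\tag{8}$$

Fix a well scaled task. Write $\mathbf y_k=\boldsymbol\theta+\boldsymbol\varepsilon$ with $\boldsymbol\theta=\boldsymbol\mu_k/\widehat\sigma_k$, $\boldsymbol\varepsilon=\tau\mathbf W_{*k}$ and $\tau\in[1/4,1]$. The vector $\mathbf d_a=\mathbf P_{V_{a,k}}\mathbf y_k-\boldsymbol\theta$ lies in $\bar V_{a,k}$, so

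$$c_{a,k}-\|\boldsymbol\varepsilon\|_2^2=\|\mathbf d_a\|_2^2-2\boldsymbol\varepsilon^T\mathbf d_a+3\dim V_{a,k}\ge\tfrac12\|\mathbf d_a\|_2^2-8f_{a,k}.$$

Average this inequality under $\rho$. We have $\sum_a\rho_ac_{a,k}=\bar c_k-8\,\mathrm{KL}(\rho\|w)$, and Jensen's inequality gives $\sum_a\rho_af_{a,k}\le\mathrm{KL}(\rho\|w)+\zeta_k$. By convexity of the squared norm and $\tau\ge1/4$,

$$L(\{k\})\le32\big(\bar c_k-\|\boldsymbol\varepsilon\|_2^2+8\zeta_k\big).\tag{9}$$

In the other direction, expanding $\|(\mathbf I-\mathbf P_{V_{a,k}})(\boldsymbol\theta+\boldsymbol\varepsilon)\|_2^2$ gives

$$c_{a,k}-\|\boldsymbol\varepsilon\|_2^2\le2\mathcal B_k(V_{a,k})+\xi_{a,k}^2+3\dim V_{a,k}.\tag{10}$$

Sum (9) over $T_a$ and apply (7), (10) and (8). ∎

For Remark 4 we use a result of Leung and Barron (2006). With unit noise variance and $\rho_a\propto w_ae^{-c_{a,k}/4}$, where $c_{a,k}$ has penalty $2\dim V_{a,k}$, the risk of the mixture is at most $\mathbb E\sum_a\rho_a(c_{a,k}-n)$. Applied conditionally on the earlier tasks, this gives $\mathbb EL(\{k\})\le\mathbb E\bar c_k-n$. Now use (7) with $4$ in place of $8$, together with $\mathbb Ec_{a,k}-n=\mathcal B_k(V_{a,k})+\dim V_{a,k}$.

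## Appendix C. Proofs of Corollaries 5 and 6

**Proof** Corollary 6 follows from Theorem 3 and $\binom mt\le(em/t)^t$.

For Corollary 5, condition on pilot scales for which all tasks are well scaled. Then $L(T)\le48\|(\widehat{\mathbf M}-\mathbf M)_T\|_{\rm F}^2$. Given $V$ of dimension $r$, let $\mathbf L_{*k}=\mathbf Q_0^T\mathbf P_V\boldsymbol\mu_k/(\sqrt3\,\widehat\sigma_k)$. This gives a decomposition

$$\mathbf M=\mathbf L+\mathbf E,\qquad\mathrm{rank}(\mathbf L)\le r,\qquad\|\mathbf E_{*k}\|_2^2\le\mathcal B_k(V).\tag{11}$$

Let $\widehat{\mathbf L}$ be the best rank $r$ approximation of $\mathbf Y_T^{(0)}$, and put $\omega^2=\sum_{i\le2r}\psi_i(\mathbf N_T^{(0)})^2$. The inequality $\|\mathbf Y^{(0)}_T-\widehat{\mathbf L}\|_{\rm F}\le\|\mathbf Y^{(0)}_T-\mathbf L_T\|_{\rm F}$ gives

$$\|\widehat{\mathbf L}-\mathbf M_T\|_{\rm F}^2\le\|\mathbf E_T\|_{\rm F}^2+2\omega\big(\|\widehat{\mathbf L}-\mathbf M_T\|_{\rm F}+\|\mathbf E_T\|_{\rm F}\big).$$

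Hence $\|\widehat{\mathbf L}-\mathbf M_T\|_{\rm F}\le\|\mathbf E_T\|_{\rm F}+2\omega$. The columns of $\widehat{\mathbf L}$ lie in the proposed subspace, so this bounds its approximation error.

The quantity $\omega$ is 1-Lipschitz in the noise and has mean at most $\sqrt{2r}(\sqrt q+\sqrt t)$. With probability at least $1-\delta$, therefore, $\omega^2\le C\{r(q+t)+\log(1/(\pi_a\delta))\}$ for every proposal $a=(T,r)$. Apply Theorem 3 to $\mathbf Y^{(1)}$ conditionally on $\mathbf Y^{(0)}$. ∎

## Appendix D. Proof of Theorem 7

**Proof** For a fixed $T$ of size $t$, the admissible mean matrices contain a linear space of dimension $r\max(q,t)$ in case (a) and $st$ in case (b). The minimax risk over a linear space equals its dimension, so $\mathcal R$ is at least these numbers.

Let $H=q$ in case (a) and $H=s\log(ed/s)$ in case (b). A volume argument in case (a), and the sparse Varshamov–Gilbert bound with signs in case (b), give $K_0\ge\max(2,e^{cH})$ admissible mean vectors for a single task. They have norm at most one and pairwise distances at least $c$.

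For $2\le K\le K_0$, multiply $K$ of them by $\sqrt{(\log K)/50}$ and draw one uniformly. The mutual information between the draw and its noisy observation is at most $(\log K)/100$. By Fano's inequality, or the two-point bound if $K=2$, the Bayes risk is at least $c\log K$. Taking $K=K_0$ gives $\mathcal R\ge cH$.

If $t>m/2$, the remaining term is $O(t)$ and we are done. Otherwise take $K=\min(\lfloor m/t\rfloor,K_0)$ and draw the means of all $m$ tasks independently in this way. The total Bayes risk is at least $cm\log K$.

For every draw, the tasks can be partitioned into at most $m/t+K\le2m/t$ sets of size at most $t$, each having identical columns. Each set obeys the constraint. The total Bayes risk is therefore at most $(2m/t)\mathcal R$, and $\mathcal R\ge ct\log K$. ∎

## Appendix E. Proof of Theorem 8

We first record a deterministic property of Step 1. Fix a level $j$ and write $\mathbf Z=\mathbf P_j\mathbf Y^{(2)}$.

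**Lemma 11** *(a) $\psi_{D_{j+1}+1}(\mathbf Z_{\mathcal A_{j+1}})\le8\sqrt m$.*

*(b) For every $F\subseteq\mathcal A_j\setminus\mathcal A_{j+1}$ and every matrix $\mathbf L'$ of rank at most $r$,*
$$|F|\,D_j\le8mr+\tfrac18\|\mathbf Z_F-\mathbf L'\|_{\rm F}^2 .$$

**Proof** Since $h_k\le\gamma_k\|\mathbf z_k\|_2^2/(64m)$, a halving requires $\gamma_k\|\mathbf z_k\|_2^2>16D_j$. Thus Step 1 terminates within the number of halvings stated in Theorem 8.

Define $\Phi(\mathbf G)=\sum_i\psi_i(\mathbf G)^2/(64m+\psi_i(\mathbf G)^2)$. Let $\widetilde{\mathbf Z}$ have columns $\sqrt{\gamma_k}\,\mathbf z_k$ for $k\in\mathcal A_j$, with the final weights. Then $\Phi(\widetilde{\mathbf Z})=\sum_kh_k\le D_j/4$. Each singular value above $8\sqrt m$ contributes more than $1/2$, so there are at most $D_{j+1}$ of them. Since $\mathbf Z_{\mathcal A_{j+1}}$ is a column submatrix of $\widetilde{\mathbf Z}$, (a) follows.

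Halving $\gamma_k$ decreases the matrix that is inverted in the definition of the leverages. It therefore reduces $h_k$ by at most a factor of two and reduces no other leverage. Every task that was ever halved thus ends with $h_k>D_j/(8m)$. Dropping the tasks outside $F$ from the inverted matrix gives

$$\frac{|F|D_j}{8m}\le\sum_{k\in F}h_k\le\Phi(\widetilde{\mathbf Z}_F)\le\Phi(\mathbf Z_F)\le r+\frac1{64m}\sum_{i>r}\psi_i(\mathbf Z_F)^2 .$$

The Eckart–Young theorem gives (b). ∎

**Proof of Theorem 8** Condition on pilot scales for which all tasks are well scaled, and use the decomposition (11). Put $x=\log(4/\delta)$ and $\beta=2\sqrt m+\sqrt{2x}$. The projection $\mathbf P_0$ has rank at most $m$ and is independent of $\mathbf N^{(1)}$ and $\mathbf N^{(2)}$. With probability at least $1-3\delta/4$, therefore,

$$\|\mathbf N^{(0)}\|_2\le\sqrt q+\beta,\qquad\|\mathbf P_0\mathbf N^{(1)}\|_2\le\beta,\qquad\|\mathbf P_0\mathbf N^{(2)}\|_2\le\beta.\tag{12}$$

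The ranges of the $\mathbf P_j$ are nested, and $\mathrm{rank}(\mathbf P_j)\le D_j$. By orthogonality,

$$\|(\widehat{\mathbf M}-\mathbf M)_T\|_{\rm F}^2=\sum_{k\in T}\|(\mathbf I-\mathbf P_{j(k)})\mathbf M_{*k}\|_2^2+\mathcal V,\qquad\mathcal V=\sum_{k\in T}\|\mathbf P_{j(k)}\mathbf N^{(2)}_{*k}\|_2^2 .$$

**Bias.** The first sum equals

$$\|(\mathbf I-\mathbf P_0)\mathbf M_T\|_{\rm F}^2+\sum_{j<J}\|(\mathbf P_j-\mathbf P_{j+1})\mathbf M_{T\cap\mathcal A_{j+1}}\|_{\rm F}^2.\tag{13}$$

Since $(\mathbf I-\mathbf P_0)\mathbf Y^{(0)}=\mathbf 0$, the first matrix has spectral norm at most $\sqrt q+\beta$. For the others, Step 3, Weyl's inequality, (12) and Lemma 11(a) give

$$\|(\mathbf P_j-\mathbf P_{j+1})\mathbf M_{\mathcal A_{j+1}}\|_2\le\psi_{D_{j+1}+1}\big(\mathbf P_j\mathbf Y^{(1)}_{\mathcal A_{j+1}}\big)+\beta\le8\sqrt m+3\beta .$$

Any matrix $\mathbf G$ satisfies $\|\mathbf G\|_{\rm F}^2\le r\|\mathbf G\|_2^2+\|\mathbf G-\mathbf L'\|_{\rm F}^2$ whenever $\mathrm{rank}(\mathbf L')\le r$. Apply this to each term of (13), with $\mathbf L'$ the corresponding projected submatrix of $\mathbf L$. The projections in (13) are mutually orthogonal, so the bias is at most

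$$\|\mathbf E_T\|_{\rm F}^2+r(\sqrt q+\beta)^2+rJ(8\sqrt m+3\beta)^2.\tag{14}$$

**Variance.** The projections depend on $\mathbf N^{(2)}$ only through the map $k\mapsto j(k)$. Indeed, any fixed map from $[m]$ to $\{0,\dots,J\}$ determines sets $\mathcal A_j$, and Step 3 then determines the projections from $\mathbf Y^{(0)}$ and $\mathbf Y^{(1)}$ alone.

For a fixed map and a fixed $T$, the sum $\mathcal V$ is thus dominated by a chi-square variable with $\mathcal D=\sum_{k\in T}D_{j(k)}$ degrees of freedom. There are $(2J+2)^m$ such pairs. With probability at least $1-\delta/4$, the realized map and every $T$ satisfy

$$\mathcal V\le2\mathcal D+3y,\qquad y=m\log(2J+2)+x.\tag{15}$$

For each $j<J$, apply Lemma 11(b) with $F=\{k\in T:j(k)=j\}$ and $\mathbf L'=\mathbf P_j\mathbf L_F$. Then $\mathbf Z_F-\mathbf L'=\mathbf P_j(\mathbf E_F+\mathbf N_F^{(2)})$. These sets $F$ are disjoint, and the tasks with $j(k)=J$ contribute at most $m$ to $\mathcal D$. Hence

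$$\mathcal D\le m+8mrJ+\tfrac14\|\mathbf E_T\|_{\rm F}^2+\tfrac14\mathcal V .$$

Substituting in (15) gives $\mathcal V\le\|\mathbf E_T\|_{\rm F}^2+4m+32mrJ+6y$. Add (14), and use (11), $J+1\le C\log(2m)$ and $L(T)\le48\|(\widehat{\mathbf M}-\mathbf M)_T\|_{\rm F}^2$. ∎

## Appendix F. Proof of Theorem 9

The proof rests on three lemmas. The first is deterministic. It shows that the residual correlations of each feature are small on every subset of tasks.

**Lemma 12** *The algorithm is well defined and has the stated cost. At all times $4\le\lambda_j(\alpha)\le24\sqrt{\log d}$. For every $j$ and every $F\subseteq[m]$ of size $t\ge1$,*

$$\sum_{k\in F}z_{jk}^2\le C\big(t\log(em/t)+\log d\big).$$

**Proof** Each task multiplies $\sum_jv_j$ by $1+\eta N(\alpha)\le1+32\eta$, so $\sum_jv_j\le d^{32}$ throughout. The weights never decrease, so $w_j\ge d^{-33}$. This gives the bounds on $\lambda_j$, and it also gives

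$$\sum_{k=1}^m\log\big(1+\eta\,g(z_{jk})\big)\le33\log d .$$

For $p\in(0,1]$, the weighted AM–GM inequality gives $1+x\ge(x/p)^p$. Take $p=\min(1,(\log d)/t)$, so that $p/\eta\le m/t$. Keeping only the terms in $F$, we obtain

$$\frac1{16}\sum_{k\in F}z_{jk}^2\le\frac{33\log d}p+t\log\frac p\eta\le33\max(t,\log d)+t\log\frac mt .$$

It remains to justify the bisection. The constraints imply $\alpha N(\alpha)\le e\alpha+d$, so $N(d)<31$. Let $1\le\alpha\le\alpha'\le\min(d,(1+\epsilon)\alpha)$ with $\epsilon<1$. Then $\mathbf u(\alpha')$ is feasible at $\alpha$. Also $\lambda_j(\alpha')^2\ge\lambda_j(\alpha)^2-16\epsilon$, so $(1-\epsilon)\mathbf u(\alpha)$ is feasible at $\alpha'$. Comparison with $\mathbf u=\mathbf 0$ gives $\|\mathbf y_k-\mathbf u(\alpha)\|_2\le\|\mathbf y_k\|_2$. Writing $G_\alpha$ for the objective in (5), we obtain

$$G_\alpha(\mathbf u(\alpha'))\le G_{\alpha'}\big((1-\epsilon)\mathbf u(\alpha)\big)\le G_\alpha(\mathbf u(\alpha))+4\epsilon(\|\mathbf y_k\|_2^2+d).$$

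Strong convexity gives $\|\mathbf u(\alpha)-\mathbf u(\alpha')\|_2^2\le8\epsilon(\|\mathbf y_k\|_2^2+d)$. The bound on $\lambda_j$ gives $|\log N(\alpha)-\log N(\alpha')|\le3\sqrt{\log d}\,\|\mathbf u(\alpha)-\mathbf u(\alpha')\|_2$. Bisection therefore ends after $O(\log(d+\|\mathbf y_k\|_2))$ steps. ∎

The second lemma shows that the noise is close to a vector that obeys all the thresholds. The use of Gaussian concentration around a good set follows Bellec et al. (2018). We need two published facts about a standard Gaussian vector $\mathbf w$ and closed symmetric convex sets $K,K'$:

$$\mathbb P(\mathbf w\in K\cap K')\ge\mathbb P(\mathbf w\in K)\,\mathbb P(\mathbf w\in K'),\qquad\mathbb E\,e^{\mathrm{dist}(\mathbf w,K)^2/4}\le1/\mathbb P(\mathbf w\in K).\tag{16}$$

The first is the Gaussian correlation inequality (Royen, 2014), and the second is in Maurey (1991).

**Lemma 13** *Fix $k$ and a set $S$ of size $s\ge1$, and condition on the earlier tasks. There is a variable $\zeta_{k,S}\ge0$ with $\mathbb Ee^{\zeta_{k,S}}\le2$ and the following property. For every $\alpha\ge1$ we can write $\mathbf W_{*k}=\mathbf w'+\mathbf f$, where $\|\mathbf f\|_2^2\le8\alpha+4s+4\zeta_{k,S}$ and $\boldsymbol\xi=\mathbf A^T\mathbf w'$ satisfies*

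$$\sum_jw_j\,g(2\xi_j)\le3,\qquad|\xi_j|\le\lambda_j(\alpha)/2\ \text{ for all }j,\qquad|\xi_j|\le1\ \text{ for }j\in S.\tag{17}$$

**Proof** Let $K_\alpha$ be the set of $\mathbf w'$ satisfying (17). For standard Gaussian $\mathbf w'$, the first constraint holds with probability at least $1/2$, because $\mathbb Eg(2\xi_j)=\sqrt2$. The $j$th constraint of the second kind fails with probability at most

$$e^{-\lambda_j(\alpha)^2/8}=\big(e+1/(\alpha w_j)\big)^{-2}\le\min\{e^{-2},\ \alpha w_j/(4e)\},$$

so it holds with probability at least $e^{-\alpha w_j/5}$. Each constraint of the third kind holds with probability at least $e^{-1/2}$. By (16),

$$\mathbb E\exp\big(\mathrm{dist}(\mathbf W_{*k},K_\alpha)^2/4\big)\le2e^{\alpha/5+s/2}.$$

Define $\zeta_{k,S}=\sup_{i\ge1}\big(\mathrm{dist}(\mathbf W_{*k},K_i)^2/4-i-s\big)_+$, with the supremum over integers. Then

$$\mathbb Ee^{\zeta_{k,S}}\le1+2e^{-1/2}\sum_{i\ge1}e^{-4i/5}\le2 .$$

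Given $\alpha$, let $i=\lceil\alpha\rceil\le2\alpha$, and take $\mathbf w'$ to be the projection of $\mathbf W_{*k}$ onto $K_i\subseteq K_\alpha$. ∎

The third lemma bounds the loss of one task by its residual correlations on $S$. The usual Lasso bound has the thresholds in their place, which would be too weak here.

**Lemma 14** *If task $k$ is well scaled and $|S|=s\ge1$, then*

$$L(\{k\})\le C\Big\{\mathcal B_k(V_S)+\zeta_{k,S}+\frac1{\kappa(S)^2}\sum_{j\in S}(1+z_{jk}^2)\Big\}.$$

**Proof** Let $\alpha$ be the selected value, and abbreviate $\mathbf u=\mathbf u(\alpha)$, $N=N(\alpha)$, $\lambda_j=\lambda_j(\alpha)$ and $z_j=z_{jk}$. The optimality conditions for (5) give $\mathbf y_k-\mathbf u=\mathbf A\mathbf b$, where $b_j$ has the sign of $z_j$ and

$$|b_j|=\alpha w_j\,g'(|z_j|)+\nu_j,\qquad\nu_j\ge0,\qquad\nu_j=0\ \text{ unless }|z_j|=\lambda_j .$$

Write $\boldsymbol\mu_k/\widehat\sigma_k=\mathbf A\mathbf b^0+\mathbf h$, where $\mathbf b^0$ is supported on $S$ and $\|\mathbf h\|_2^2\le\mathcal B_k(V_S)$. Put $\boldsymbol\Delta=\mathbf b-\mathbf b^0$ and $\tau=\sigma_k/\widehat\sigma_k\le1$. With the decomposition of Lemma 13, we have $\mathbf A\boldsymbol\Delta=\mathbf h+\tau\mathbf f+\tau\mathbf w'-\mathbf u$. Therefore

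$$\|\mathbf A\boldsymbol\Delta\|_2^2\le(\|\mathbf h\|_2+\|\mathbf f\|_2)\|\mathbf A\boldsymbol\Delta\|_2+\sum_j\Delta_j(\tau\xi_j-z_j).\tag{18}$$

**Coordinates outside $S$.** Here $\Delta_j=b_j$, and

$$2b_j(\tau\xi_j-z_j)\le|b_j|(2|\xi_j|-|z_j|)-|b_jz_j| .$$

By (17), $\nu_j(2|\xi_j|-|z_j|)\le0$. By convexity, $g'(|z_j|)(2|\xi_j|-|z_j|)\le g(2\xi_j)-g(z_j)$. The constraints in (5) give $\alpha\sum_{j\in S}w_jg(z_j)\le e\alpha+s$. Together with (17), these facts yield

$$\sum_{j\notin S}|b_j|(2|\xi_j|-|z_j|)\le3\alpha-\alpha N+e\alpha+s .$$

If $|z_j|<1$, then $\nu_j=0$ and $|b_j|\le\alpha w_j$. Thus $\sum_{j\notin S}|b_jz_j|\ge\|\boldsymbol\Delta_{S^c}\|_1-\alpha$, and

$$\sum_{j\notin S}\Delta_j(\tau\xi_j-z_j)\le\tfrac12\big\{(7-N)\alpha+s-\|\boldsymbol\Delta_{S^c}\|_1\big\}.\tag{19}$$

**Coordinates in $S$.** Put $R=\sqrt s+\|\mathbf z_S\|_2$. Lemma 12 gives $R\le25\sqrt{s\log d}$. By (17), and by considering separately whether or not $\boldsymbol\Delta$ lies in the cone in (3),

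$$\sum_{j\in S}\Delta_j(\tau\xi_j-z_j)\le R\|\boldsymbol\Delta_S\|_2\le\frac R{\kappa(S)}\|\mathbf A\boldsymbol\Delta\|_2+\tfrac12\|\boldsymbol\Delta_{S^c}\|_1.\tag{20}$$

Combining (18), (19) and (20), we obtain

$$\begin{aligned}\|\mathbf A\boldsymbol\Delta\|_2^2&\le\big(\|\mathbf h\|_2+\|\mathbf f\|_2+R/\kappa(S)\big)^2+(7-N)\alpha+s\\&\le3\|\mathbf h\|_2^2+12\zeta_{k,S}+13s+3R^2/\kappa(S)^2+(31-N)\alpha .\end{aligned}$$

Step 2 ensures that $N\ge31$ or $\alpha=1$, so the last term is at most $31$. The lemma follows from $L(\{k\})\le16\|\mathbf A\boldsymbol\Delta-\mathbf h\|_2^2$ and $\kappa(S)\le1$. ∎

**Proof of Theorem 9** A pattern is determined by the sets $F_j=\{k\in T:j\in S_k\}$. Give it the weight

$$\pi=\prod_{j:\,t_j>0}d^{-1}2^{-t_j}\binom m{t_j}^{-1}.$$

These weights sum to at most $(1+1/d)^d\le e$, and $|T|+\log(1/\pi)\le3\mathcal C$.

For a fixed pattern, successive conditioning in Lemma 13 gives $\mathbb E\exp(\sum_{k\in T}\zeta_{k,S_k})\le2^{|T|}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every pattern satisfies

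$$\sum_{k\in T}\zeta_{k,S_k}\le3\mathcal C+\log(e/\delta).$$

Exchanging the order of summation and applying Lemma 12 to each $F_j$ gives

$$\sum_{k\in T}\sum_{j\in S_k}(1+z_{jk}^2)=\sum_j\sum_{k\in F_j}(1+z_{jk}^2)\le C\mathcal C .$$

Summing Lemma 14 over $k\in T$ with $S=S_k$ proves the theorem. ∎

## Appendix G. Proof of Proposition 10

**Proof** Let $D=\lfloor\epsilon^2\ell^2/b^2\rfloor$. Consider a random mean $\mathbf M$ observed in standard Gaussian noise, and let $\mathbf M'$ be an independent copy. The projection of the likelihood ratio onto polynomials of degree at most $D$ has squared $L^2(\mathbb P_0)$ norm $\mathbb E\sum_{i\le D}\langle\mathbf M,\mathbf M'\rangle^i/i!$ (Kunisky et al., 2019).

Here $\langle\mathbf M,\mathbf M'\rangle=b^2H_1H_2$, with $H_1=|S\cap S'|$ and $H_2=|T\cap T'|$. Since $i!\le D^i$ for $i\le D$, we have $\sum_{i\le D}x^i/i!\le e^{2\sqrt{Dx}}$ for $x\ge0$. Bounding the hypergeometric moment generating functions by binomial ones, the squared norm is at most

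$$\mathbb Ee^{\epsilon\ell(H_1+H_2)}\le\exp\big\{(s^2/d+t^2/m)e^{\epsilon\ell}\big\}\le\exp(2e^{-\epsilon\ell})=1+o(1).$$

The Cauchy–Schwarz inequality gives (a).

For (b), draw a standard Gaussian matrix $\mathbf G$ and put $\mathbf Y^\pm=(\mathbf Y\pm\mathbf G)/\sqrt2$. Given the mean, these two matrices are independent. Apply the estimator to $\mathbf Y^+$ and let $\mathbf u_k=\widehat{\boldsymbol\mu}_k/\|\widehat{\boldsymbol\mu}_k\|_2$, with $\mathbf 0/0=\mathbf 0$. Reject $\mathbb P_0$ if $\max_k\mathbf u_k^T\mathbf Y^-_{*k}>2\sqrt{\log m}$.

Under $\mathbb P_0$ this has probability at most $1/m$. Under $\mathbb P_b$, Markov's inequality shows that, with probability tending to one, some $k\in T$ is estimated with relative error at most $1/2$. Given $(\mathbf Y^+,S,T)$, the corresponding statistic is Gaussian with unit variance and mean at least $b\sqrt{s/8}$. Since $s/\log m\to\infty$, the test rejects with probability tending to one. ∎

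## References

P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46, 2018.

A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 2011.

F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39, 2011.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

J. Chen, J. Zhou and J. Ye. Integrating low-rank and group-sparse structures for robust multi-task learning. *KDD*, 2011.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023.

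Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

P. Gong, J. Ye and C. Zhang. Robust multi-task feature learning. *KDD*, 2012.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50, 2022.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

L. Jacob, F. Bach and J.-P. Vert. Clustered multi-task learning: a convex formulation. *NIPS*, 2008.

A. Jalali, P. Ravikumar, S. Sanghavi and C. Ruan. A dirty model for multi-task learning. *NIPS*, 2010.

Z. Kang, K. Grauman and F. Sha. Learning with whom to share in multi-task feature learning. *ICML*, 2011.

S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

W. Koolen, D. Adamskiy and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

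D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52, 2006.

D. Li, H. Nguyen and H. Zhang. Identification of negative transfers in multitask learning using surrogate models. arXiv:2303.14582, 2023.

H. Liu, L. Wang and T. Zhao. Calibrated multivariate regression with application to neural semantic basis discovery. *Journal of Machine Learning Research*, 16, 2015.

K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2011.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2010.

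A. Rohde and A. Tsybakov. Estimation of high-dimensional low-rank matrices. *Annals of Statistics*, 39, 2011.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. arXiv:2303.17765, 2023.
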